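# SHARP REYNOLDS NUMBER SCALING FOR THE OPTIMAL CONTROL OF PLANAR STATIONARY NAVIER-STOKES FLOW IN A WINDING PERIODIC CHANNEL UNDER A FORWARD-CONE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a distributed control must be to keep a stationary flow moving forward when the viscosity $\nu$ is small. The flow has unit flux through a smooth planar periodic channel with no-slip walls, whose closure contains no horizontal line. The velocity is confined to a fixed cone $|y_2|\le\kappa y_1$, with $\kappa$ larger than the wall slopes, and obeys a sufficiently large, possibly infinite, speed limit $b$. For periodic pressure we prove that the least $L^2$-norm of the control is of order $\nu^{1/3}+\nu^{1/4}b^{-1/2}$, uniformly in $b$. If $b\le\nu^{-3/10}$, the same law holds when a mean pressure drop is available at no cost. The lower bound assumes neither uniqueness nor a boundary layer structure and rests on a convexity property of streamline integrals. The upper bound is realized by wall jets. For the limiting constraint $y_1\ge0$ with a fixed speed limit we obtain bounds that do not match.

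**Key words.** Optimal control, Navier-Stokes equations, state constraints, recirculation, large Reynolds number, scaling laws.

**AMS subject classifications.** 49J20, 76D05, 76D10, 76D55.

## 1. Introduction.

Pointwise bounds on the velocity are a direct way of asking a control to remove recirculation from a flow. We determine the price of this request at large Reynolds number $1/\nu$ for the problem

$$
\begin{cases}
\min\ \|u\|_{L^2(\Omega)}\\
\text{subject to}\\
-\nu\Delta y+(y\cdot\nabla)y+\nabla p=u+Ge_1\\
\operatorname{div}y=0,\qquad y|_{\partial\Omega}=0,\qquad \int y_1\,dz=1\\
|y_2|\le\kappa y_1,\qquad |y|\le b .
\end{cases}\tag{1.1}
$$

Here $\Omega$ is a channel in the $(x,z)$-plane, and $\Omega$, $y$, $p$, $u$ are periodic in $x$. The mean pressure drop $G$ is either zero, so that the control also has to drive the flow, or a variable that is free of charge.

The question is suggested by the experiments of De los Reyes and Tröltzsch [5, Section 6]. They compute the control of minimal norm that prevents backward flow in a channel at Reynolds number 1000, and they also experiment with an upper bound on the velocity. Their theory concerns optimality conditions and a semi-smooth Newton method for a Lavrentiev regularization, and it requires the viscosity to dominate the convective term. Related work on state constraints in flow control [3, 4, 6] is also carried out at fixed viscosity. These results do not tell how the optimal value depends on the Reynolds number, or by which mechanism it can be achieved.

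Some of the relevant fluid mechanics is understood for reduced models. Separation under an adverse pressure gradient has been proved for the stationary Prandtl equation [2, 12]. For the Euler equations, flows in a strip whose speed is bounded away from zero are parallel [10]. Closest to our lower bound is a theorem of Drivas and Nualart [8]: a $C^2$ laminar Euler flow with constant speed on each boundary component is parallel or circular. These statements are qualitative or concern a limit equation. We are not aware of earlier matching upper and lower bounds for a problem like (1.1).

Our main result is the following law. Suppose that the closed channel contains no horizontal line, that $\kappa$ is finite and exceeds the wall slopes, that $b$ is large enough and that $\nu$ is small. Then the optimal value of (1.1) with $G=0$ is of order

$$\nu^{1/3}+\nu^{1/4}b^{-1/2}.$$

The same is true for free $G$ if $b\le\nu^{-3/10}$, a range that includes the crossover at $b\sim\nu^{-1/6}$. Forcing an ordinary boundary layer costs $\nu^{1/4}$. This strategy therefore has the optimal order under a fixed speed limit, but not without one. For $b=\infty$ and $G=0$, optimal flows have bounded kinetic energy and yet reach speeds of order at least $\nu^{-1/6}$.

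The exponents have a formal explanation. A viscous sublayer under a shear $\lambda$ withstands pressure variations of size $\lambda^{4/3}\nu^{2/3}$ (cf. [13]). Turning the flow requires variations of order one, hence $\lambda\gtrsim\nu^{-1/2}$. A wall jet with this shear and peak speed $Y$ has thickness $Y\nu^{1/2}$ and is maintained by a force of norm $\nu^{1/4}Y^{-1/2}$. Its own centrifugal pressure $Y^3\nu^{1/2}$ limits the useful speed to $\nu^{-1/6}$. Wall jets are a classical device of separation control [9]. What we prove is that no admissible flow does better by more than a constant factor.

Our setting differs from that of [5]. The channel is smooth and periodic, the state constraint is not regularized, and the half-plane $y_1\ge0$ is replaced by a cone of arbitrarily large but finite slope. For the half-plane itself, with a fixed speed limit, we only show that the cost lies between $c\nu^{3/5}$ and $C\nu^{1/4}$.

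The paper is organized as follows. Section 2 contains the precise results and the existence of optimal controls. In Section 3 we prove a convexity theorem that controls the flow near the walls, and in Section 4 we estimate the vorticity away from them. The lower bounds are derived in Section 5. The wall jets are constructed in Section 6.

## 2. Problem statement, main result and existence of solutions.

Let $\mathbb T=\mathbb R/\mathbb Z$, let $h_0<h_1$ be smooth functions on $\mathbb T$, and set

$$\Omega=\{(x,z)\in\mathbb T\times\mathbb R:\ h_0(x)<z<h_1(x)\},\qquad \Gamma_i=\{z=h_i(x)\}.$$

We assume that

$$\gamma:=\max h_0-\min h_1>0,\qquad \max_i\|h_i'\|_\infty<\kappa<\infty.\tag{2.1}$$

The norm of $L^2(\Omega)$ is written $\|\cdot\|$. Unless stated otherwise, constants depend only on $\Omega$ and $\kappa$, and $f\lesssim g$ means $f\le Cg$.

A triple $(y,u,G)\in\mathbf H_0^1(\Omega)\times\mathbf L^2(\Omega)\times\mathbb R$ is *admissible* if it satisfies the restrictions in (1.1), the equation being understood weakly. By standard regularity theory [14], $y\in\mathbf H^2(\Omega)$. A control may have several states, and all of them are allowed to compete. Let $m_*(\nu,b)$ be the infimum of $\|u\|$ over all admissible triples, and let $m(\nu,b)\ge m_*(\nu,b)$ be the infimum over those with $G=0$.

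**THEOREM 2.1.** *Assume (2.1). There are $c,C,b_0,\nu_0>0$ such that, for $0<\nu\le\nu_0$ and $b_0\le b\le\infty$,*

$$c\big(\nu^{1/3}+\nu^{1/4}b^{-1/2}\big)\le m(\nu,b)\le C\big(\nu^{1/3}+\nu^{1/4}b^{-1/2}\big).\tag{2.2}$$

*If moreover $b\le\nu^{-3/10}$, then $m_*(\nu,b)$ satisfies the same bounds.*

**COROLLARY 2.2.** *Assume (2.1), and let $G=0$, $b=\infty$ and $\nu\le\nu_0$. Every optimal state satisfies $\|y\|\le C$ and $\max|y|\ge c\nu^{-1/6}$.*

Both proofs are completed at the end of Section 6.

We work with the stream function $\psi\in H^3(\Omega)$, defined by $y=\nabla^\perp\psi=(\psi_z,-\psi_x)$ and $\psi|_{\Gamma_i}=i$. If $y_1\ge0$, then $0\le\psi\le1$. We put $\omega=\Delta\psi$ and $M=\|y\|^2$. Since

$$\Delta y=\nabla^\perp\omega,\qquad (y\cdot\nabla)y=\tfrac12\nabla|y|^2-\omega\nabla\psi,\tag{2.3}$$

every $w\in H^1(\Omega)$ that is constant on each wall satisfies

$$\int_\Omega\omega\,y\cdot\nabla w=\nu\int_\Omega\nabla\omega\cdot\nabla w+\int_\Omega u\cdot\nabla^\perp w+G\,(w|_{\Gamma_1}-w|_{\Gamma_0}).\tag{2.4}$$

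The choice $w=\psi$ gives

$$\nu\|\nabla y\|^2=\nu\|\omega\|^2=(u,y)+G.\tag{2.5}$$

**Remark 2.3.** The geometric hypothesis is essential. If $\gamma<0$, a fixed shear flow supported in $\max h_0<z<\min h_1$ is admissible for large $b$, with $u=-\nu\Delta y$. Together with (2.5) and Poincaré's inequality, this shows that $m(\nu,b)$ is then of order $\nu$. We do not treat $\gamma=0$.

**LEMMA 2.4.** *If a solution with unit flux satisfies $y_1\ge0$ and $|y|\le b<\infty$, then $|G|\lesssim\|u\|M^{1/2}+\nu b^2M$.*

*Proof.* Fix $\beta\in C_c^\infty(0,1)$ with $\int\beta^2=1$. For $w=\beta(\psi)^2\omega$ the left side of (2.4) vanishes, and we obtain $\nu\|\beta(\psi)\nabla\omega\|\lesssim\|u\|+\nu b\|\omega\|$. The choice $w=\int_0^\psi\beta^2$ then yields $|G|\lesssim(\|u\|+\nu b\|\omega\|)M^{1/2}$. The claim follows from (2.5) and Young's inequality. $\square$

**THEOREM 2.5.** *If the admissible set is nonempty, then $m(\nu,b)$ is attained, and so is $m_*(\nu,b)$ for $b<\infty$.*

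*Proof.* By (2.5) and Lemma 2.4, minimizing sequences are bounded in $\mathbf H_0^1\times\mathbf L^2\times\mathbb R$. All restrictions pass to weak limits because $H^1$ embeds compactly into $L^4$, and the norm is weakly lower semicontinuous. $\square$

## 3. A convexity property of streamline integrals.

For $f\in L^1(\Omega)$ let

$$[f](s)=\int_{\{\psi=s,\ y\neq0\}}\frac{f}{|y|}\,d\mathcal H^1 .$$

By the coarea formula, $\int_{\{y\ne0\}}\varphi(\psi)f=\int_{\mathbb R}\varphi\,[f]\,ds$. Recall that $\nabla y=0$ a.e. on $\{y=0\}$. Our main quantity is

$$n(s)=[|y|^4](s)=\int_{\{\psi=s\}}|y|^3\,d\mathcal H^1 .$$

Convection drops out when the equation is integrated along a streamline; this is the observation behind the Prandtl-Batchelor theory [1]. The next theorem draws an exact consequence from it at positive viscosity. No state constraint is needed.

**THEOREM 3.1.** *For every solution of the state equations with $G=0$, we have $n\in W^{2,1}(\mathbb R)$ and*

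$$n''=[\omega^2+2|\nabla y|^2]-\frac3\nu[u\cdot y],\qquad (n^{2/3})''\ge-\frac2\nu\,n^{-1/3}[u\cdot y]\quad\text{on }\{n>0\}.\tag{3.1}$$

*In particular, $n^{2/3}$ is convex on every interval of streamlines on which the control vanishes.*

*Proof.* Let $\Phi$ be smooth and $\varphi=\Phi'$. Taking $w=\Phi(\psi)$ in (2.4), we get

$$\frac1\nu\int\varphi(\psi)\,u\cdot y=\int\omega\,\Delta\Phi(\psi)=\int\varphi(\psi)\omega^2+\varphi'(\psi)|y|^2\omega.\tag{3.2}$$

Both $\nabla\psi$ and $\nabla\Phi(\psi)$ belong to $\mathbf H_0^1$. Hence the middle integral also equals

$$\int D^2\psi:D^2\Phi(\psi)=\int\varphi(\psi)|\nabla y|^2+\varphi'(\psi)\,\nabla\psi\cdot D^2\psi\nabla\psi .$$

Put $P=|y|^2\omega+2\nabla\psi\cdot D^2\psi\nabla\psi=\operatorname{div}(|y|^2\nabla\psi)$ and $d=[\omega^2+2|\nabla y|^2]$. Integration by parts gives $n'=[P]$. Adding twice the second representation to the first, we find

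$$\frac3\nu\int\varphi\,[u\cdot y]\,ds=\int(\varphi d+\varphi'n')\,ds,$$

which is the identity in (3.1).

Since $P^2\le3|y|^4(\omega^2+2|\nabla y|^2)$, the Cauchy-Schwarz inequality gives $(n')^2\le3nd$. It remains to insert this into $(n^{2/3})''=\frac23n^{-1/3}\big(n''-(n')^2/(3n)\big)$. $\square$

For the rest of this section and in Section 4, $(y,u,0)$ is admissible and $\nu>0$ is arbitrary. We define

$$A=\frac{\|u\|}{\nu},\qquad V=\min\{b,\ A^{1/4}M^{3/8}\},\qquad\lambda=V^{1/3}A^{2/3},\qquad R=\frac{\lambda^2}V=\frac{A^2}\lambda .\tag{3.3}$$

The numbers $V$ and $\lambda$ measure the speed and the shear that the control can sustain.

By (2.5), $\|\omega\|^2\le AM^{1/2}$. The function $y^*(x)=\max_z|y(x,z)|$ satisfies $y^*\le b$ and $\|y^*\|_{L^2(\mathbb T)}^2\le2\|y\|\|\nabla y\|$. Set $k=[|y|^2]$ and $e=[|y|^2y_1]$. Since $[y_1]=1$ on $(0,1)$ and $|y|\lesssim y_1$, Hölder's inequality yields

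$$k\lesssim e^{1/2}\le\|y^*\|_{L^2(\mathbb T)}\lesssim V,\qquad k\lesssim n^{1/3}\lesssim b.\tag{3.4}$$

The flux condition gives $M\gtrsim1$, and (3.4) gives $M=\int k\lesssim V$. Hence $V\lesssim A^{2/5}$, and we obtain

$$1\lesssim M\lesssim V\lesssim\lambda\lesssim A\lesssim R,\qquad AVM^{-1/2}\le R,\qquad\|\omega\|\lesssim\lambda.\tag{3.5}$$

The middle inequality is a restatement of $V\le A^{1/4}M^{3/8}$.

**LEMMA 3.2.** *For $0\le s\le1$ and $\hat s=\min\{s,1-s\}$,*

$$n(s)\lesssim AM^{1/2}\hat s,\qquad n(s)\lesssim(\lambda\hat s)^{3/2}.$$

*Proof.* The function $n$ vanishes outside $(0,1)$, and (3.1) gives $|n'|\le\|n''\|_{L^1}\lesssim AM^{1/2}$. This proves the first bound.

For the second, let $F=n^{2/3}$ and $a=\nu^{-1}[|u|^2]^{1/2}$, so that $\|a\|_{L^2}\le A$. By (3.1) and (3.4), $F''\ge-CaF^{-1/4}$ on $\{F>0\}$.

Suppose that $F(s_0)>0$ and $F'(s_0)=2L>0$. Since $F$ returns to zero, there is a first point $s_1=s_0+l$ with $F'(s_1)=L$. On $[s_0,s_1]$ we have $F(s)\ge L(s-s_0)$, and so

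$$L\lesssim\int_{s_0}^{s_1}aF^{-1/4}\,ds\lesssim A\,(l/L)^{1/4}.$$

Thus $l\gtrsim L^5A^{-4}$ and $F(s_1)\gtrsim L^6A^{-4}$. Since $F\lesssim b^2$, we get $L\lesssim b^{1/3}A^{2/3}$. Since also $L^4A^{-2}\lesssim n'(s_1)\lesssim AM^{1/2}$, we get $L\lesssim A^{3/4}M^{1/8}$. Together these say that $L\lesssim\lambda$.

Reversing the direction of $s$ bounds $-F'$ in the same way. Hence $F\lesssim\lambda\hat s$. $\square$

## 4. The vorticity away from the walls.

We next show that, away from the wall streamlines, the vorticity exceeds a multiple of $\lambda$ only by a small amount. Let

$$\tau=\varepsilon_1M/V,$$

where the constant $\varepsilon_1>0$ is so small that $\tau\le1/8$.

**LEMMA 4.1.** *There is a constant $C_1$, depending also on $\varepsilon_1$, such that*

$$J(x)=\int_{\{z:\ \tau/2\le\psi\le1-\tau/2\}}(|\omega|-C_1\lambda)_+\,y_1\,dz$$

*satisfies $\|J\|_{L^2(\mathbb T)}\le C_1\nu R$.*

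*Proof.* In this proof constants may depend on $\varepsilon_1$. Choose cutoff functions $\beta_1,\beta_2$ of $\psi$, with values in $[0,1]$ and $j$th derivatives of size $O(\tau^{-j})$, as follows:

- $\beta_2=1$ on $[\tau/2,1-\tau/2]$, and $\beta_2$ is supported in $[\tau/4,1-\tau/4]$;
- $\beta_1=1$ on $[\tau/4,1-\tau/4]$, and $\beta_1$ is supported in $[\tau/8,1-\tau/8]$.

For $\beta=\beta_i(\psi)$, (3.4) and Lemma 3.2 give $\|\nabla\beta\|^2\lesssim V/\tau$ and $\|\nabla\beta\|_{L^4}^4\lesssim AM^{1/2}\tau^{-2}$. By (3.5), therefore,

$$A\|\nabla\beta\|+\|\omega\|\,\|\nabla\beta\|_{L^4}^2+\|\omega\|\,\|\Delta(\beta^2)\|\lesssim R.\tag{4.1}$$

*Step 1: a rough gradient bound.* Put $X=\|\beta\omega\nabla\beta\|$. For $w=\beta^4\omega$ the left side of (2.4) vanishes, whence $\|\beta^2\nabla\omega\|\lesssim A+X$. The embedding $W_0^{1,1}\subset L^2$ and (4.1) imply

$$X^2\le\|\nabla\beta\|_{L^4}^2\|\beta^2\omega^2\|\lesssim\|\nabla\beta\|_{L^4}^2\|\omega\|\big(\|\beta^2\nabla\omega\|+X\big)\lesssim R(A+X).$$

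Consequently,

$$\|\beta^2\nabla\omega\|+\|\beta\omega\nabla\beta\|\lesssim R.\tag{4.2}$$

*Step 2: truncation.* Let $\Lambda\ge\lambda$; the constants below do not depend on it. For $i=1,2$ set

$$T_i(r)=\operatorname{sign}(r)\min\{(|r|-i\Lambda)_+,\Lambda\},\qquad S_i(r)=\int_0^rT_i .$$

We abbreviate $\beta=\beta_i(\psi)$, $T=T_i(\omega)$, $S=S_i(\omega)$ and $w=\beta^2T$. Note that $0\le S\le\Lambda|\omega|$. Testing (2.4) with $\xi(x)w$, where $\xi\in C^\infty(\mathbb T)$, and integrating by parts, we obtain

$$\int_{\mathbb T}\xi'(E-\rho)\,dx=\int_\Omega\xi\,\big(\nu\beta^2|\nabla T|^2-\nu S\Delta(\beta^2)+u\cdot\nabla^\perp w\big),\tag{4.3}$$

where

$$E(x)=\int\beta^2Sy_1\,dz,\qquad\rho(x)=\int\big(w(\nu\omega_x-u_2)-\nu S\,\partial_x(\beta^2)\big)\,dz .$$

For $\xi=1$, (4.1) yields $\|\beta\nabla T\|^2\lesssim\Lambda R+A\|\beta\nabla T\|$. Since $A^2=\lambda R$, it follows that

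$$\|\beta\nabla T\|^2\lesssim\Lambda R,\qquad B:=\|\beta\nabla T\|+\Lambda\|\nabla\beta\|\lesssim\Lambda A/\lambda.\tag{4.4}$$

*Step 3: good cross-sections.* Let $i=1$. We claim that $\|\beta T\|\lesssim\lambda^2/A$. If $V<b$, this follows from $\|\omega\|\le A^{1/2}M^{1/4}=\lambda^2/A$. If $V=b$, then

$$\Lambda\|\beta T\|^2\le\int\omega\,\beta^2T|T|=-\int\nabla\psi\cdot\nabla(\beta^2T|T|)\le2V\|\beta T\|B,$$

and the claim follows from $VA/\lambda=\lambda^2/A$. Therefore

$$\int_{\mathbb T}\sup_z(\beta T)^2\,dx\le2\|\beta T\|B\lesssim\lambda\Lambda.$$

We now fix $\Lambda$ as a sufficiently large multiple of $\lambda$. Then, for $x$ in a set of measure at least $1/2$, we have $|\omega(x,z)|<2\Lambda$ wherever $\beta_1=1$.

*Step 4: propagation in $x$.* Let $i=2$. By Step 3, $E$ vanishes on a set of measure at least $1/2$. By (4.2), $\|\rho\|_{L^2(\mathbb T)}\lesssim\nu\Lambda R$. By (4.1), (4.3) and (4.4), the total variation of $E-\rho$ is $O(\nu\Lambda R)$. These three facts imply $\|E\|_{L^2(\mathbb T)}\lesssim\nu\Lambda R$. Since $S_2(r)\ge\Lambda(|r|-3\Lambda)_+$, the lemma follows. $\square$

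## 5. Lower bounds.

We test the equation with a function built from the deviation of each streamline from its mean height. Stagnant regions are allowed, so the height need not be continuous in $\psi$ and has to be mollified.

Let $y\in\mathbf H^2\cap\mathbf H_0^1$ be solenoidal, with unit flux and $y_1\ge0$. Let $0<\sigma\le1/8$ and $0\le\tau\le1/8$. Define

$$Z(x,s)=\min\{z:\psi(x,z)=s\}\quad(0<s<1),\qquad Z(x,i)=h_i(x)\quad(i=0,1).$$

For $s\in\mathbb R$, let $Z^\tau(x,s)$ be the value of $Z(x,\cdot)$ at the point of $[\tau,1-\tau]$ nearest to $s$. Under the cone constraint, $\psi$ is nondecreasing in the directions $(\pm1,\kappa)$, so $Z$ is $\kappa$-Lipschitz in $x$.

Let $\varrho$ be a standard even mollifier supported in $[-\sigma,\sigma]$. Let $\chi$ be a cutoff at scale $\sigma$ that is supported in $[\sigma,1-\sigma]$ and equals one on $[2\sigma,1-2\sigma]$. With a bar denoting the mean over $x$, we set

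$$Z_\sigma=\varrho*_sZ^\tau,\qquad\zeta=\chi\,(Z_\sigma-\bar Z_\sigma),\qquad\mu=\partial_s\bar Z^\tau,\qquad Q=\int(\varrho*\mu)\,e\,ds .$$

The measure $\mu\ge0$ is supported in $[\tau,1-\tau]$ and has mass at most $|\Omega|$. On $(\tau,1-\tau)$ it is the image of Lebesgue measure under $\psi$. Finally, with $\Sigma=\{0,1\}\cup[\tau,1-\tau]$ and $I=(\tau+\sigma,1-\tau-\sigma)$, let

$$\mathcal E=\int_{\mathbb T}\sup_{t\in\Sigma}\int_{\{z:\,|\psi-t|\le3\sigma\}}|\omega|\,y_1\,dz\,dx,\qquad K=\int_{\{\psi\notin I\}}y_1^2 .$$

The following lemma does not use the momentum equation. It is a quantitative counterpart of the rigidity theorem of [8] for monotone stream functions, with a different proof. The inequality between length, travel time and energy of a streamline that enters it also appears in the introduction of [8].

**LEMMA 5.1.** *Let $\gamma>0$, and assume that $\tau=0$ or that $|y_2|\le\kappa y_1$. Then*

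$$c\,(M+Q)\le\int_\Omega\omega\,y_1\,\zeta(x,\psi)+C(\mathcal E+K).$$

*Proof.* Since $\omega y_1=\partial_x(\psi_x\psi_z)+\frac12\partial_z(\psi_z^2-\psi_x^2)$, every Lipschitz function $g$ satisfies

$$\int\omega y_1g=\int y_1y_2\,g_x+\tfrac12(y_2^2-y_1^2)\,g_z .\tag{5.1}$$

For $g=\varphi(\psi)$ the right side is $-\frac12\int\varphi'e\,ds$, that is,

$$e'=2[\omega y_1]\quad\text{on }\mathbb R.\tag{5.2}$$

We split

$$\zeta=Z^\tau-\bar Z_\sigma+(Z_\sigma-Z^\tau)-(1-\chi)(Z_\sigma-\bar Z_\sigma).$$

The last term is bounded, and for $s\in[0,1]$ it vanishes unless $s$ is within $2\sigma$ of $\{0,1\}$. It therefore contributes $O(\mathcal E)$. The third term is bounded by the mass that the measure $\partial_sZ^\tau(x,\cdot)$ gives to $[s-\sigma,s+\sigma]$. By Fubini's theorem it contributes $O(\mathcal E)$ as well. By (5.2), the term $-\bar Z_\sigma$ contributes $Q/2$.

Wherever $y_1>0$, $Z^\tau(x,\psi)$ is the projection of $z$ onto $[Z(x,\tau),Z(x,1-\tau)]$. This projection is a Lipschitz function, and (5.1) applies to it. Altogether,

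$$2\int\omega y_1\zeta(x,\psi)=\int(y_2^2-y_1^2)+Q+O(\mathcal E+K).\tag{5.3}$$

Fix $s\in I$ and put $r(s)=(\varrho*\mu)(s)=\int_\Omega\varrho(s-\psi)$. Extend $\psi$ by $0$ below the channel and by $1$ above it. On each horizontal circle with $\min h_1<z<\max h_0$, $\psi$ takes both values $0$ and $1$. Hence

$$\int\varrho(s-\psi)|y_2|\ge2\gamma,\qquad\int\varrho(s-\psi)\,y_1=1,$$

and therefore

$$r(s)\,(\varrho*k)(s)\ge\Big(\int\varrho(s-\psi)|y|\Big)^2\ge1+4\gamma^2 .$$

Since $e\ge[y_1^2]^2$, we have $re\ge2[y_1^2]-1/r$. Integration over $I$ gives

$$Q\ge2\int y_1^2-2K-\frac M{1+4\gamma^2}.$$

Thus $\int(y_2^2-y_1^2)+Q$ is at least $\frac{4\gamma^2}{1+4\gamma^2}M-2K$. It is also at least $Q-M$. Inserting a suitable convex combination of these two bounds into (5.3) proves the lemma. $\square$

Since $\zeta$ has mean zero in $x$, the function $W(x,s)=\int_0^x\zeta(x',s)\,dx'$ is periodic. It is smooth in $s$, and $\zeta$ is Lipschitz in $x$ in both applications below. The function $w=W(x,\psi)\in H^2$ vanishes near the walls and satisfies $y\cdot\nabla w=y_1\zeta$. Hence, for any $G$, (2.4) becomes

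$$\int\omega y_1\zeta(x,\psi)=-\nu\int\omega\,\Delta w+\int u\cdot\nabla^\perp w,\qquad\Delta w=\zeta_x+2\zeta_s\psi_x+W_{ss}|y|^2+W_s\omega.\tag{5.4}$$

**THEOREM 5.2.** *Assume (2.1). For all $\nu>0$ and $0<b\le\infty$, every admissible triple $(y,u,0)$ satisfies*

$$\|u\|\ge c\,\big(\nu^{1/3}M^{5/6}+\nu^{1/4}b^{-1/2}M^{9/8}\big).$$

*Proof.* By (3.3), $\lambda^2\le A^{3/2}M^{1/4}$ and $\lambda^2\le b^{2/3}A^{4/3}$. It therefore suffices to bound

$$\theta=\nu\lambda^2M^{-3/2}$$

from below. We may assume $\theta\le1$.

Take $\tau=\varepsilon_1M/V$ as in Section 4 and $\sigma=\varepsilon_2M/\lambda$. By (3.5), $6\sigma\le\tau$ if $\varepsilon_2/\varepsilon_1$ is small. Below, $C'$ may depend on $\varepsilon_1$, and $C''$ on both $\varepsilon_1$ and $\varepsilon_2$. From (3.4) and (3.5),

$$K\lesssim\tau V=\varepsilon_1M,\qquad A\sigma^{3/2}=(\varepsilon_2M)^{3/2}V^{-1/2}\lesssim\varepsilon_2^{3/2}M.\tag{5.5}$$

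For $t\in\Sigma$ put $\Omega_t^i=\{|\psi-t|\le i\sigma\}$ and $N_t=\int_{\Omega_t^2}(\sigma\omega^2+|\omega||y|^2)$. If $\vartheta$ is a cutoff in $\psi$ at scale $\sigma$, then (3.2) with $\varphi=\vartheta^2$ gives

$$\sigma\int\vartheta^2\omega^2\lesssim\int\vartheta|\omega||y|^2+\sigma A\|\vartheta y\|.\tag{5.6}$$

*Step 1: the wall tubes.* Let $t\in\{0,1\}$. By Lemma 3.2 and (3.4),

$$\int_{\Omega_t^4}|y|^4\lesssim\sigma(\varepsilon_2M)^{3/2},\qquad\int_{\Omega_t^4}|y|^2\lesssim\sigma(\varepsilon_2M)^{1/2}.$$

Young's inequality in (5.6), together with (5.5), gives $\sigma\int_{\Omega_t^3}\omega^2\lesssim(\varepsilon_2M)^{3/2}$. Hence $N_t\lesssim M^{3/2}$ and $\int_{\Omega_t^3}|\omega|y_1\lesssim\varepsilon_2M$.

*Step 2: the interior tubes.* For $t\in[\tau,1-\tau]$, the inner integral in the definition of $\mathcal E$ is at most $6C_1\lambda\sigma+J(x)$. Moreover $\nu R=\theta M^{3/2}/V\lesssim\theta M$. Lemma 4.1 and Step 1 thus give

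$$\mathcal E\le C'(\varepsilon_2+\theta)M.\tag{5.7}$$

By (5.2), the oscillation of $e$ on $[t-3\sigma,t+3\sigma]$ is at most $2\mathcal E$ for every $t\in\Sigma$, and $e(0)=e(1)=0$. Put $E_t=M+(\varrho*e)(t)$ and $\hat\mu=\mu+\delta_0+\delta_1$. Using (3.4), we conclude that

$$\int_{\Omega_t^3}|y|^2\le C'\sigma E_t^{1/2}\quad(t\in\Sigma),\qquad\int E_t\,d\hat\mu(t)\le C'(M+Q).\tag{5.8}$$

For $t\in[\tau,1-\tau]$, Lemma 4.1 now yields

$$\int_{\Omega_t^3}|\omega||y|^2\le C_1\lambda\int_{\Omega_t^3}|y|^2+C\int_{\mathbb T}Jy^*\,dx\le C'\big(ME_t^{1/2}+\theta M^{3/2}\big).$$

Combining this with (5.5), (5.6) and Step 1, we obtain

$$N_t\le C'ME_t^{1/2}\qquad\text{for all }t\in\Sigma.\tag{5.9}$$

*Step 3: conclusion.* By construction, $|\zeta|+|\zeta_x|+\sigma|\zeta_s|\lesssim1$. Since $Z^\tau$ is monotone in $s$, we also have

$$\sigma|W_s(x,s)|+\sigma^2|W_{ss}(x,s)|\lesssim\hat\mu([s-2\sigma,s+2\sigma]).$$

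By Fubini's theorem and Minkowski's inequality, (5.4) implies

$$\Big|\int\omega y_1\zeta\Big|\lesssim\frac\nu\sigma\|\omega\|M^{1/2}+\frac\nu{\sigma^2}\int N_t\,d\hat\mu+\nu A\Big(1+\frac1\sigma\int\|y\|_{L^2(\Omega_t^2)}\,d\hat\mu\Big).$$

The first term is at most $C''\theta M$, because $\|\omega\|\lesssim\lambda$. By (5.5), (5.8) and (5.9), the other two are at most

$$C'\nu\sigma^{-2}M(M+Q)^{1/2}\le C''\theta(M+Q).$$

Lemma 5.1, (5.5) and (5.7) now give

$$M+Q\le(C\varepsilon_1+C'\varepsilon_2+C''\theta)(M+Q).$$

Choosing first $\varepsilon_1$ and then $\varepsilon_2$ small, we find $\theta\ge1/(2C'')$. $\square$

The cone constraint was used several times in this proof. Without it we obtain a weaker exponent.

**PROPOSITION 5.3.** *Let $\gamma>0$ and fix $b<\infty$. For small $\nu$ and any $G$, every solution with unit flux, $y_1\ge0$ and $|y|\le b$ satisfies $\|u\|\ge c\nu^{3/5}$. The constants depend on $\Omega$ and $b$.*

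*Proof.* By (2.5) and Lemma 2.4, $\|\omega\|^2\lesssim D:=1+\|u\|/\nu$. Take $\tau=0$ and $\sigma=\varepsilon_2/D$. Then $K\lesssim\sigma$ and $\mathcal E\lesssim(\sigma D)^{1/2}$. For a small fixed $\varepsilon_2$, Lemma 5.1 gives $\int\omega y_1\zeta\gtrsim1$.

For $\sigma\le s\le1-\sigma$ we have $\partial_xZ_\sigma=\int\varrho(s-\psi)y_2\,dz=O(\sigma^{-1})$. Hence $|\nabla w|\lesssim\sigma^{-1}$ and $|\Delta w|\lesssim\sigma^{-2}+\sigma^{-1}|\omega|$. Now (5.4) yields $1\lesssim\nu D^{5/2}$, which is the claim. $\square$

## 6. Wall jets and the upper bound.

The auxiliary notation of Sections 3–5 is no longer in force. We construct a flow that consists of a nearly potential core and two wall jets. Under each jet lies a viscous sublayer, which has to balance the pressure gradient almost without help from the control.

### 6.1. The sublayer.

We need a periodic solution of Prandtl's equation in von Mises variables [11]. Periodic layers along a moving wall were constructed perturbatively in [7]. Here the wall is at rest, so the equation degenerates at $S=0$.

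**LEMMA 6.1.** *Let $\mathbb T_\ell=\mathbb R/\ell\mathbb Z$. If $P\in H^6(\mathbb T_\ell)$ is small enough, then*

$$\phi_t=(S+\phi-P)^{1/2}\phi_{SS}\ \text{ in }\mathbb T_\ell\times(0,\infty),\qquad\phi(\cdot,0)=P,$$

*has a solution with*

$$\sup_S\big(\|\phi\|_{H^5}+\|\phi_S\|_{H^5}\big)+\Big(\int_0^\infty\|S^{1/2}\phi_{SS}\|_{H^5}^2\frac{dS}{S^{1/2}}\Big)^{1/2}\le C_\ell\|P\|_{H^6}.$$

*Proof.* Let $\rho=(1+aS)^2$ with a small $a>0$, and let $X=L^2(\rho^2S^{-1/2}dS;H^5(\mathbb T_\ell))$. We first solve

$$\phi_t-S^{1/2}\phi_{SS}=f\in X,\qquad\phi(\cdot,0)=P.$$

Subtracting $Pe^{-S}$ reduces the problem to $P=0$.

For a Fourier mode with frequency $\vartheta\ne0$, consider the form

$$\mathfrak a(\phi,g)=i\vartheta\int\rho^2\phi\,\bar g\,S^{-1/2}\,dS+\int\phi'\,(\rho^2\bar g)'\,dS$$

on functions vanishing at $0$. Since $|\rho'|\le2a^{3/4}\rho S^{-1/4}$ and $|\vartheta|\ge2\pi/\ell$, for small $a$ we have

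$$|\mathfrak a(\phi,\phi)|\ge\frac12\int\rho^2\big(|\vartheta||\phi|^2S^{-1/2}+|\phi'|^2\big)\,dS .$$

The Lax-Milgram theorem provides a solution. For it, $\vartheta\phi$, and hence $S^{1/2}\phi''$, is bounded by $f$ in $L^2(\rho^2S^{-1/2}dS)$, uniformly in $\vartheta$. For the zero mode we take $\phi'(S)=\int_S^\infty f(r)r^{-1/2}\,dr$.

Thus $F=S^{1/2}\phi_{SS}$ satisfies $\|F\|_X\lesssim\|f\|_X+\|P\|_{H^6}$. Moreover $\phi_S=-\int_S^\infty F(r)r^{-1/2}\,dr$, so that $\|\phi_S(\cdot,S)\|_{H^5}\lesssim(1+S)^{-7/4}\|F\|_X$.

The nonlinear equation corresponds to

$$f=F\big((1+\Theta)^{1/2}-1\big),\qquad\Theta=\frac1S\int_0^S\phi_S .$$

Here $\Theta$ depends linearly on $F$, and $\sup_S\|\Theta\|_{H^5}\lesssim\|F\|_X$. Since $H^5$ is an algebra, the resulting map on $F$ is a contraction of a ball in $X$ of radius $C\|P\|_{H^6}$. $\square$

### 6.2. Construction of the flow.

**THEOREM 6.2.** *Let $\kappa>\max_i\|h_i'\|_\infty$. There are $c,C,b_0>0$ such that, for small $\nu$ and $1\le Y\le c\nu^{-1/6}$, there is a triple $(y,u,0)$ that is admissible for $b=b_0Y$ and satisfies $\|u\|\le C\nu^{1/4}Y^{-1/2}$.*

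*Proof. Step 1: coordinates and scales.* Let $\eta$ be harmonic in $\Omega$ with $\eta|_{\Gamma_i}=i$. By Hopf's lemma, $\kappa\eta_z\pm\eta_x>0$ on the walls. By the maximum principle,

$$\kappa\eta_z>|\eta_x|\quad\text{in }\bar\Omega.\tag{6.1}$$

Together with a conjugate function $\xi$, this gives smooth, positively oriented conformal coordinates $(\xi,\eta)$ that map $\bar\Omega$ onto a periodic strip $0\le\eta\le1$. With $j=|\nabla\eta|^2$ we have $\Delta=j(\partial_\xi^2+\partial_\eta^2)$. Put $j_0=j(\xi,0)$ and $j_1=j_\eta(\xi,0)$. Arc length $t$ on $\Gamma_0$ satisfies $dt=j_0^{-1/2}d\xi$.

Let $L\ge1$ be a large constant, to be fixed in Step 2. Set

$$\varepsilon=(2L)^{1/4}\nu^{1/2},\qquad\delta=Y\varepsilon,\qquad s_1=3Y^2\varepsilon,\qquad c_0=1-2s_1,$$

and assume $LY^3\varepsilon\le1$. Then $\delta$ and $s_1$ tend to zero with $\nu$, uniformly in $Y$, and

$$Y^2\delta\le1,\qquad Y^2\varepsilon\le Y^{-1},\qquad\delta\le Y^{-1}\delta^{1/2}=(\varepsilon/Y)^{1/2}.\tag{6.2}$$

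We have to achieve $\|u\|\lesssim(\varepsilon/Y)^{1/2}$.

The flow will be defined through its streamlines $\eta=N(\xi,s)$, where $s=\psi$. We write $\mathcal D$ for the $\xi$-derivative at fixed $s$, and set

$$v=1/N_s,\qquad q=\mathcal DN,\qquad W=\tfrac12(v^2-c_0^2).$$

Then $\partial_\eta=v\partial_s$, $\partial_\xi=\mathcal D-q\partial_\eta$, and

$$\psi_\eta=v,\qquad\psi_\xi=-vq,\qquad\omega=j\big(\partial_s(W+\tfrac12v^2q^2)-\mathcal D(vq)\big).\tag{6.3}$$

*Step 2: the streamlines.* Fix a profile $\mathcal H$ that is smooth and positive on $(0,3)$, with $\mathcal H(r)=r$ on $[0,1]$ and $\mathcal H(r)=(3-r)^{7/4}$ on $[2,3]$. The exponent ensures that $\mathcal H^{-1/2}\in L^1$ and $\mathcal H''\in L^2$. In the lower layer $0\le s\le s_1$, put $S=s/\varepsilon$, $r=S/Y^2$, and

$$H_0=LY^2\mathcal H(r),\qquad N_0=\int_0^s(2H_0)^{-1/2}ds,\qquad C_0=N_0H_0+\int_s^{s_1}(H_0/2)^{1/2}ds .$$

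The function $C_0$ accounts for the centrifugal pressure in the jet. We have $N_0\lesssim\delta$ and $C_0'=N_0H_0'$. Moreover $C_0=L^{1/2}Y^2\delta\,\mathcal C(r)$, with a fixed function $\mathcal C$ satisfying $\int_0^3r^{1/2}|\mathcal C''|^2dr<\infty$.

Let $\phi(t,S)$ be given by Lemma 6.1 with

$$P=L^{-1}\big(j_1j_0^{-1/2}C_0(0)-\tfrac12c_0^2j_0\big).$$

This is possible for large $L$, because $\|P\|_{H^6}\le C/L$ with $C$ independent of $L$. Let $\chi_0(r)$ be a cutoff equal to $1$ for $r\le1/2$ and to $0$ for $r\ge1$. In the lower layer we define $W$, and thereby $v$, by

$$j_0W=H_0+L\chi_0\phi-j_1j_0^{-1/2}C_0 .\tag{6.4}$$

For $r\le1$ this reads

$$\frac{j_0v^2}{2L}=(S+\phi-P)-(1-\chi_0)\phi-L^{-1}j_1j_0^{-1/2}\big(C_0-C_0(0)\big).\tag{6.5}$$

Here $\phi-P=O(S/L)$, the second term is $O(S/(LY^2))$, and the third is $O(\delta S)$. The same bounds hold for three $\xi$-derivatives. For $r\ge1$ we have $C_0\lesssim\delta H_0$, and so $v^2=c_0^2+2j_0^{-1}H_0(1+O(\delta))$.

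We fix $L$ so large that $v^2>0$ for $s>0$ and small $\nu$. From now on constants may depend on $L$. In the layer we obtain $H_0\lesssim v^2\lesssim Y^2r$ and

$$|\mathcal D^k\log v|\lesssim1\quad(1\le k\le3),\qquad|\mathcal D^k(W-H_0/j_0)|+\varepsilon|\mathcal D^kW_s|\lesssim1\quad(k=0,1).\tag{6.6}$$

Set $N=\int_0^sds/v$. Then $|\mathcal D^kN|\lesssim\delta$ for $0\le k\le3$. In particular, the layer has area $O(\delta)$.

The upper layer $1-s_1\le s\le1$ is constructed in the same way, in the variables $1-\eta$ and $1-s$. In the core $s_1\le s\le1-s_1$ we set

$$N=\frac{s-s_1}{c_0}+(1-\chi_1(s))N(\xi,s_1)+\chi_1(s)\big(N(\xi,1-s_1)-1\big),$$

where $\chi_1$ is smooth, equal to $0$ for $s\le1/3$ and to $1$ for $s\ge2/3$. In the core, $W$ and $q$ are $O(\delta)$, together with their derivatives up to order two. Both $W$ and $W_s$ vanish on either side of the interfaces.

The resulting velocity has unit flux, vanishes on the walls and satisfies $|y|\le b_0Y$ for some constant $b_0$. Since $\nabla\psi=v(\nabla\eta-q\nabla\xi)$ with $q=O(\delta)$, the cone constraint follows from (6.1) for small $\nu$.

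*Step 3: the control.* With $j$ and $j_\eta$ evaluated at $(\xi,N)$, define

$$H=j\,(W+\tfrac12v^2q^2)-\int_{1/2}^s\Big(\frac{j_\eta}v\,(W+\tfrac12v^2q^2)+j\,\mathcal D(vq)\Big)ds .$$

By (6.3), $H_s=\omega$. We take $p=H-|y|^2/2$, which is periodic, and define $u$ by the state equation with $G=0$. By (2.3), $u=\nabla H-\omega\nabla\psi-\nu\nabla^\perp\omega$. The $L^2$-norm of a one-form is conformally invariant, so

$$\|u\|^2=\iint\big((\mathcal DH-\nu\omega_\eta)^2+\nu^2\omega_\xi^2\big)\,d\xi\,d\eta.\tag{6.7}$$

By symmetry it suffices to estimate the integrand in the core and in the lower layer.

*Step 4: inertial terms.* In this step each $O(\cdot)$ also bounds the first $\mathcal D$-derivative. Since $Y^2\delta\le1$ and $\int_0^1v\,ds\lesssim1$, all terms of $H$ that contain $q$ are $O(\delta)$. Hence $H=O(\delta)$ in the core. In the layer, Taylor expansion of $j$ at the wall gives

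$$H=j_0W+j_1\Big(NW+\int_s^{s_1}\frac Wv\,ds\Big)+O(\delta).$$

Let $a_0=\min\{H_0^{-1/2},H_0^{-3/2}\}$. By (6.6),

$$W=H_0/j_0+O(1),\qquad v^{-1}=\big(j_0/(2H_0)\big)^{1/2}+O(a_0).$$

We have $\int_0^{Y^2\varepsilon}a_0\,ds\lesssim\varepsilon$ and $\int_0^{s_1}H_0a_0\,ds\lesssim\delta$. Moreover $H_0(s)\lesssim H_0(s')$ whenever $Y^2\varepsilon\le s'\le s$. Thus $H_0(s)\int_0^sa_0\lesssim Y^2\varepsilon$, and

$$NW+\int_s^{s_1}\frac Wv\,ds=j_0^{-1/2}C_0+O(Y^2\varepsilon).$$

By (6.2) and (6.4), $H=H_0+L\chi_0\phi+O(Y^{-1})$ in the layer. Since the layer has area $O(\delta)$, the $L^2$-norm of $\mathcal DH-L\chi_0\mathcal D\phi$ over it is $O((\varepsilon/Y)^{1/2})$.

*Step 5: viscous terms.* In the core, $|\nabla\omega|\lesssim1$. In the layer, put $\beta=\mathcal D\log v$. Then

$$v_\eta=W_s,\qquad q_\eta=-\beta,\qquad v\beta_\eta=\mathcal Dv_\eta-2\beta v_\eta=O(\varepsilon^{-1}).$$

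Applying $\partial_\xi=\mathcal D-q\partial_\eta$ and (6.6), we see that all second and third derivatives of $\psi$, except $\psi_{\eta\eta\eta}=v_{\eta\eta}$, are $O(\varepsilon^{-1}+\delta|v_{\eta\eta}|)$. Therefore

$$|\nu\omega_\eta-\nu j_0v_{\eta\eta}|+|\nu\omega_\xi|\lesssim\varepsilon+\delta\,\nu|v_{\eta\eta}|.\tag{6.8}$$

Since $v_{\eta\eta}=vW_{ss}$ and $\nu\varepsilon^{-2}=(2L)^{-1/2}$, (6.4) gives

$$\nu j_0v_{\eta\eta}=L\chi_0(2L)^{-1/2}v\,\phi_{SS}+Y^{-2}v\;O(1+|\mathcal H''|+|\mathcal C''|).\tag{6.9}$$

The area element is $d\xi\,ds/v$, and $v\lesssim Yr^{1/2}$. Hence the squared $L^2$-norm of the last term is at most

$$C\,Y^{-4}\cdot Y\cdot Y^2\varepsilon\int_0^3r^{1/2}(1+|\mathcal H''|+|\mathcal C''|)^2dr\lesssim\varepsilon/Y .$$

By Lemma 6.1, the $L^2$-norm of $\chi_0S^{1/2}\phi_{SS}$ is $O(\varepsilon^{1/2})$. The same then holds for $\nu v_{\eta\eta}$. In particular $\psi\in H^3$, and the right side of (6.8) has $L^2$-norm $O(\delta)$.

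Finally, the sublayer equation says that $\mathcal D\phi=j_0^{-1/2}(S+\phi-P)^{1/2}\phi_{SS}$. By (6.5) and $\delta\le Y^{-2}$,

$$\chi_0\big|\mathcal D\phi-(2L)^{-1/2}v\,\phi_{SS}\big|\lesssim Y^{-2}\chi_0S^{1/2}|\phi_{SS}| .$$

So the leading terms of Step 4 and of (6.9) cancel, up to an error of norm $O(Y^{-2}\varepsilon^{1/2})$. Inserting these estimates into (6.7) and using (6.2), we get $\|u\|\lesssim(\varepsilon/Y)^{1/2}$. $\square$

### 6.3. Proof of the main results.

*Proof of Theorem 2.1.* The upper bounds follow from Theorem 6.2 with $Y=\min\{b/b_0,\,c\nu^{-1/6}\}$. The lower bound for $m$ follows from Theorem 5.2 and $M=\|y\|^2\gtrsim1$.

Now let $(y,u,G)$ be admissible and $b\le\nu^{-3/10}$. Then $(y,u+Ge_1,0)$ is admissible too. Theorem 5.2 and Lemma 2.4 give

$$\big(\nu^{1/3}+\nu^{1/4}b^{-1/2}\big)M^{5/6}\lesssim\|u\|M^{1/2}+\nu b^2M .$$

By (3.5), $M\lesssim b$. The last term is therefore at most $C\nu b^{13/6}M^{5/6}\le C\nu^{7/20}M^{5/6}$. Since $7/20>1/3$, it can be absorbed for small $\nu$, and the lower bound for $m_*$ follows. $\square$

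*Proof of Corollary 2.2.* An optimal control satisfies $\|u\|\lesssim\nu^{1/3}$. We apply Theorem 5.2 with $b=\max|y|$. Its first term gives $M\lesssim1$, and its second term gives $\max|y|\gtrsim\nu^{-1/6}$. $\square$

**Remark 6.3.** The flows of Theorem 6.2 satisfy $y_1\ge0$, so the upper bound in (2.2) also holds for the half-plane constraint. For fixed $b\ge b_0$, Proposition 5.3 then places the cost between $c\nu^{3/5}$ and $C\nu^{1/4}$. We have not closed this gap. We also do not know whether the restriction $b\le\nu^{-3/10}$ for $m_*$ can be removed.
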